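\documentclass[citeauthoryear]{llncs}
\usepackage{amsmath,amssymb}
\spnewtheorem{clm}{Claim}{\bfseries}{\itshape}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Liquid Welfare, Arbitrary Valuations and the Value-to-Budget Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study combinatorial auctions with $n$ players who have arbitrary private valuations and positive private budgets. Efficiency is measured by liquid welfare: the total value of the realized allocation, with each player's value capped at her budget.

We give a mechanism that is truthful in expectation and approximates the optimal liquid welfare within a factor of $O(\log n\cdot\log(nH))$ whenever no value exceeds $H\ge1$ times its owner's budget. The mechanism does not need to know $H$, and no realized payment exceeds the player's value or budget. It applies to every finite set of outcomes from which players can be excluded. Like VCG, it is not computationally efficient in general.

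We then show that a power of $\log H$ must be lost. Even with equal, publicly known budgets, every mechanism that is truthful in expectation has ratio $\Omega(\min\{n,\sqrt{\log H}\})$ on auctions with $O(n^3\log n)$ items. Hence a ratio polylogarithmic in $n$ is attainable if and only if $H$ is at most quasi-polynomial in $n$.
\end{abstract}

\section{Introduction}

Bidders in large combinatorial auctions often value packages above the sum of their parts, and often cannot pay what a package is worth to them. The VCG mechanism handles the first difficulty, but relies on the absence of the second. \cite{Mualem} extended the cyclic-monotonicity theory of implementation to hard budgets. She deduced that on the unrestricted domain no affine maximizer with positive weights is implementable once one of the players has a finite budget, even a publicly known one. \cite{DLN} showed that with private budgets, deterministic truthful auctions cannot be Pareto optimal even for identical items. This leaves the question of how much efficiency a general-purpose mechanism can retain.

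The standard yardstick is the \emph{liquid welfare} of \cite{DPL} (see also \cite{ST}), which counts each player's value up to her budget. It is the revenue that a fully informed seller could collect. For one divisible good with linear values and public budgets, Dobzinski and Paes Leme proved an upper bound of $2$ and a lower bound of $4/3$ on the truthful approximation ratio. They asked whether truthful mechanisms give good approximations in combinatorial auctions. \cite{LX15} obtained a constant ratio for one divisible good with private budgets, and \cite{LX17} treated several divisible goods in large markets. For $m$ indivisible items and submodular or XOS valuations, \cite{FLP} gave a universally truthful $O(\log m)$-approximation, and noted that their method also yields $O(\sqrt{\log m})$. Their mechanisms post item prices, and the analysis depends on the absence of complements.

This paper places no structural restriction on the valuations. We keep the requirements of \cite{Mualem}: budgets are hard, they can be misreported in either direction, and every payment is nonnegative and at most the player's value and budget. We allow the mechanism to randomize and to leave a player unserved. Truthful reporting has to maximize expected utility whatever the others report. The constraints on payments have to hold in every realization, and liquid welfare is also evaluated in each realization. Thus a small chance of a very valuable bundle counts for little.

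Two obvious adaptations of VCG fail. If values are capped at the budgets, a player can gain by hiding the outcomes that she likes less. If values are at most $H$ times the budgets, one can run VCG, serve each player with probability $1/H$, and scale her payment accordingly. This loses a factor of $H$, and it charges players who receive nothing.

Our main result is that the loss can be made logarithmic in $H$. We give a mechanism with ratio $O(\log n\cdot\log(nH))$, which is $O(\log^2n)$ when values exceed budgets by at most a polynomial factor. We know of no earlier polylogarithmic guarantee for arbitrary valuations in this model. The core of the mechanism is a \emph{first-price} auction. Each valuation is multiplied by a random factor and then capped at the budget. A winner is served, at her scaled bid, only if the cap does not bind. We show that a log-uniform factor turns this auction into a mixture of menus that do not depend on the player's report, and that the auction picks her favorite entry from each menu.

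Several ingredients have precedents. Random scaling of bids is used by \cite{BKS} to compute truthful payments, and scaled first-price bids are the subject of \cite{Pacing}. \cite{CGG} obtain truthfulness by withholding part of an allocation, and \cite{Baisa} sells probabilities of winning to bidders who are not quasi-linear. Randomized reserves or fees are added to VCG by \cite{LS} and \cite{MV}. We lose a factor of $\log n$ in creating surplus for the winners, as in \cite{HR}. Unlike \cite{BCMX}, we do not deter over-reporting by a threat to collect the whole reported budget.

Our second result is that a loss of $\Omega(\min\{n,\sqrt{\log H}\})$ is unavoidable. The hard instances have polynomially many items, so with unrestricted values the ratio is also $\Omega((m/\log m)^{1/3})$. The proof uses only weak monotonicity (\cite{WMON}), in the form for randomized mechanisms used by \cite{MS}. Together, the two results determine the best ratio up to a polynomial, apart from factors of $\log n$. We do not determine the exponent of $\log H$, which lies between $1/2$ and $1$.

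\subsection{Organization of this paper}
Section~\ref{sec:warm} describes the model and proves the one-player identity behind the mechanism. Section~\ref{sec:mech} presents the mechanism and its guarantee, and Section~\ref{sec:lower} presents the lower bound. Section~\ref{sec:ex} contains examples. The Appendix proves the two theorems.

\section{Warm-up: Scaled Bids of a Single Player}\label{sec:warm}

\subsection{The Model}
There are $n\ge2$ players and a finite set $\A$ of outcomes. We fix an order on $\A$ and break all ties in favor of the first outcome. The private type of player $i$ consists of a valuation $v_i:\A\to\mathbb{R}_+$ and a budget $B_i\in(0,\infty]$.

Given the reported types, a mechanism chooses at random an outcome $a$, a set of \emph{served} players, and payments. Player $i$ obtains the value $v_i(a)$ if she is served, and $0$ otherwise. Her utility is her value minus her payment if the payment is at most $B_i$, and is $-\infty$ otherwise.

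In a \emph{combinatorial auction}, the outcomes are the allocations of $m$ indivisible items. A player's value depends only on her own bundle, is monotone, and is zero on the empty bundle. An unserved player receives the empty bundle.

\begin{definition}
A randomized mechanism is {\rm implementable} if it satisfies the following conditions.
\begin{enumerate}
\item {\bf (IC)} For all reports of the others, a player maximizes her expected utility by reporting her true valuation and budget.
\item {\bf (IR)} In every realization, a player pays at most her reported value for what she obtains.
\item {\bf (BF)} In every realization, a player pays at most her reported budget.
\item {\bf (NPT)} In every realization, all payments are nonnegative.
\end{enumerate}
\end{definition}

The \emph{liquid welfare} of a mechanism on a profile of types, and the optimal liquid welfare, are
\[
\E\Big[\sum_{i\ \mathrm{served}}\min\{v_i(a),B_i\}\Big]
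\qquad\mbox{and}\qquad
\OPT=\max_{a\in\A}\sum_i\min\{v_i(a),B_i\}.
\]
We write
\[
V_i=\max_a v_i(a),\qquad \mu_i=\min\{V_i,B_i\},\qquad H_i=\max\{1,V_i/B_i\}.
\]
Thus $V_i=H_i\mu_i$ and $\mu_i\le\OPT$. The \emph{value-to-budget ratio} of the profile is $H=\max_iH_i$.

\subsection{Two Ways of Selling}
Consider one player with type $(v,B)$. Fix a \emph{cost} $c:\A\to\mathbb{R}_+$, a \emph{weight} $w>0$, and a closed interval $I\subset(0,\infty)$. Later, $c(a)$ will be the loss that outcome $a$ causes to the other players.

The first way of selling uses a \emph{markup} $s\in I$, and gives outcome $a$ the price
\[
\pi_s(a)=\frac{c(a)+s}{w}.
\]
An outcome is \emph{affordable} if its price is at most $B$. The player's \emph{demand} $d(s)$ is the first affordable outcome that maximizes $v(a)/\pi_s(a)$, provided that this maximum is at least $1$. Otherwise, or if nothing is affordable, she has no demand. This is her best choice when the probability of receiving an outcome is inversely proportional to its price, and she pays only if she receives it.

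The second way uses a \emph{multiplier} $\beta\in(0,1]$, and gives outcome $a$ the \emph{score}
\[
w\min\{\beta v(a),B\}-c(a).
\]
Let $a^*(\beta)$ be the first outcome of maximum score, and let $s^*(\beta)$ be this score. We call $\beta$ \emph{accepted} if $\beta v(a^*(\beta))\le B$ and $s^*(\beta)\in I$.

\subsection{The Equivalence}

\begin{proposition}\label{prop:equiv}
Fix $a\in\A$. Apart from finitely many points, the relation $\beta v(a)=\pi_s(a)$ is a bijection between the markups $s\in I$ with $d(s)=a$ and the accepted multipliers $\beta$ with $a^*(\beta)=a$. Under this bijection,
\[
\frac{\mathrm{d}\beta}{\beta}=\frac{\mathrm{d}s}{c(a)+s}.
\]
\end{proposition}

\begin{proof}
If $v(a)=0$ then both sets are empty. Otherwise the relation reads $\beta=(c(a)+s)/(wv(a))$. This map is affine and increasing, and it gives the displayed identity.

Suppose that $d(s)=a$, so that $\beta\le1$. An unaffordable outcome $b$ has score at most $wB-c(b)<s$. An affordable outcome $b$ satisfies $\beta v(b)\le\pi_s(b)\le B$, by the choice of $a$. Its score is therefore $w\beta v(b)-c(b)\le s$, with equality exactly when $v(b)/\pi_s(b)=1/\beta$. Hence the two maximization problems have the same maximizers. It follows that $a^*(\beta)=a$, that $s^*(\beta)=s$, and that $\beta$ is accepted.

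Conversely, let $\beta$ be accepted with $a^*(\beta)=a$, and put $s=s^*(\beta)$. Then $\pi_s(a)=\beta v(a)\le B$. Discard the finitely many markups at which some price equals $B$. Every affordable $b$ has score at most $s$, so
\[
\min\{\beta v(b),B\}\le\pi_s(b)<B,
\]
and thus $\beta v(b)\le\pi_s(b)$. The largest ratio of value to price among affordable outcomes is therefore $1/\beta\ge1$. So $d(s)$ exists, and the previous paragraph gives $d(s)=a^*(\beta)=a$.\qed
\end{proof}

Selling with a markup is truthful, but it gives no reason for the demands of different players to be compatible. Selling with multipliers can be done for all players at once, by maximizing one sum. Proposition~\ref{prop:equiv} lets us have both properties.

\section{A Mechanism for Private Budgets}\label{sec:mech}

Let
\[
J=\lceil\log_2(8n)\rceil,\qquad \delta=\frac1{16nJ}.
\]
From the reports we compute, for every player $i$,
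\[
K_i=\ln\frac{2H_i}{\delta},\qquad L_i=\max_{j\ne i}K_j,\qquad M_i=\max_{j\ne i}\mu_j,\qquad I_i=[\delta M_i,\,4M_i].
\]
Notice that $L_i$, $M_i$ and $I_i$ do not depend on the report of player $i$. We call $i$ \emph{regular} if $\mu_i\le M_i$ and $K_i\le L_i$, and \emph{exceptional} otherwise. At most two players are exceptional.

\begin{definition}[Scaled Bids]\label{def:bids}
Draw the following independently for every player $i$.
\begin{enumerate}
\item A weight $w_i\in\{1,1+\frac1J,\ldots,2\}$, where $\Pr[w_i\ge1+\frac kJ]=2^{-k}$ for $0\le k\le J$.
\item A multiplier $\beta_i$. It equals $1$ with probability $1/2$, and the remaining probability is spread over $[e^{-K_i},1)$ with density $1/(2K_i\beta)$.
\end{enumerate}
The {\rm scaled bid} of player $i$ is $b_i(a)=w_i\min\{\beta_iv_i(a),B_i\}$. Let $a^*$ be the first outcome maximizing $\sum_jb_j(a)$, and let
\[
W=\sum_jb_j(a^*),\qquad W_{-i}=\max_a\sum_{j\ne i}b_j(a),\qquad c_i(a)=W_{-i}-\sum_{j\ne i}b_j(a).
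\]
\end{definition}

We write $\pi_{i,s}$ and $d_i(s)$ for the prices and the demand of Section~\ref{sec:warm}, taken with the cost $c_i$, the weight $w_i$ and the reported type of player $i$.

\begin{definition}[The Scaled First-Price Mechanism]\label{def:mech}
Draw the scaled bids, and run one of the following branches, each with probability $1/4$. Unserved players pay nothing. A player with $M_i=0$ can be served only in Branch~4.
\begin{description}
\item[Branch 1.] Choose the outcome $a^*$. Each regular player $i$ with
\[
\beta_i<1,\qquad \beta_iv_i(a^*)\le B_i,\qquad W-W_{-i}\in I_i
\]
is served with probability $K_i/L_i$, at the price $\beta_iv_i(a^*)$.

\item[Branches 2 and 3.] Each exceptional player is assigned one of these branches, and an unassigned branch serves nobody. In the branch of player $i$, draw $s\in I_i$ with density $1/(s\ln(4/\delta))$. If she has a demand $a=d_i(s)$, then with probability
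\[
\frac{\ln(4/\delta)}{2L_i}\cdot\frac{s}{c_i(a)+s}
\]
she alone is served, with outcome $a$, at the price $\pi_{i,s}(a)$.

\item[Branch 4.] If some player $i$ has $\mu_i>0$ and $\mu_i\ge2M_i$, then she alone is served, with an outcome of value $V_i$, at the price $2M_i$.
\end{description}
\end{definition}

The probability in Branches~2 and~3 is at most $1$, because $L_i\ge\ln(2/\delta)$. At most one player meets the condition of Branch~4. So the mechanism is well defined. Branch~1 is the main one; like VCG, it solves $n+1$ winner determination problems. The other branches remove the need for prior bounds on values and budgets.

\begin{theorem}\label{thm:upper}
The scaled first-price mechanism is implementable for arbitrary nonnegative private valuations and positive private budgets. On every profile with value-to-budget ratio $H$, its liquid welfare is at least
\[
\frac{\OPT}{256\,J\,\ln(32nJH)}=\Omega\left(\frac{\OPT}{\log n\cdot\log(nH)}\right).
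\]
If $\mu_i\le2M_i$ for every player $i$, then its expected revenue satisfies the same bound.
\end{theorem}

\begin{remark}
The proof of (IC) uses only that a sale above the true budget has utility at most $0$. The mechanism therefore remains truthful in expectation if a player who cannot pay may walk away without penalty.
\end{remark}

\section{Monotonicity and the Value-to-Budget Ratio}\label{sec:lower}

We now show that the dependence on $H$ cannot be removed. We consider combinatorial auctions in which every budget is publicly known to equal $1$.

\subsection{Weak Monotonicity}
Fix the reports of all players other than $i$. Let $Q$ and $Q'$ be the random bundles that she receives when she reports $v_i$ and $v_i'$, respectively.

\begin{definition}
A randomized allocation rule is {\rm weakly monotone} if, in every such situation,
\begin{equation}\label{eq:wmon}
\E[v_i'(Q')-v_i(Q')]\ \ge\ \E[v_i'(Q)-v_i(Q)].
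\end{equation}
\end{definition}

The allocation rule of an implementable mechanism is weakly monotone. Indeed, all payments lie in $[0,1]$ by (BF) and (NPT), so both reports are affordable to both types. Adding the two (IC) inequalities gives~(\ref{eq:wmon}).

\subsection{The Lower Bound}
Call a player a \emph{winner} if she receives a bundle of positive value.

\begin{theorem}\label{thm:lower}
For every $n\ge2$ there is a finite family of valuation profiles for $n$ players and $O(n^3\log n)$ items with the following properties.
\begin{enumerate}
\item Every positive value lies between $1$ and $5^{6n^2}$.
\item In every profile, some allocation makes all $n$ players winners.
\item Every weakly monotone randomized allocation rule has fewer than $5$ winners in expectation on some profile of the family.
\end{enumerate}
In particular, with publicly known budgets equal to $1$, no implementable mechanism approximates the optimal liquid welfare within a factor of $n/5$ on this family.
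\end{theorem}

The construction resembles the two-envelope paradox (see \cite{Nalebuff}). Each candidate allocation has at most one \emph{leader}, who values it much more than the others do. A player can raise her values so that she leads a whole class of allocations, and the resulting profile is about as likely as the original one. Monotonicity then forces the rule to serve her as a leader almost as often as it served her before. But only one leader can be served at a time.

Let $\rho(n,H)$ be the best approximation ratio that implementable mechanisms can guarantee in combinatorial auctions with $n$ players, any number of items, and value-to-budget ratio at most $H$.

\begin{corollary}\label{cor:main}
For all $n\ge2$ and $H\ge2$, with public or with private budgets,
\[
\Omega\big(\min\{n,\sqrt{\log H}\}\big)\ \le\ \rho(n,H)\ \le\ O\big(\min\{n,\ \log n\cdot\log(nH)\}\big).
\]
Thus for $H=H(n)$, the ratio $\rho(n,H)$ is at most polylogarithmic in $n$ if and only if $\log H$ is. With $m$ items and no restriction on $n$ or $H$, the ratio is $\Omega((m/\log m)^{1/3})$.
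\end{corollary}

\begin{proof}
Giving all items free of charge to a uniformly random player yields $\sum_i\mu_i/n\ge\OPT/n$. Together with Theorem~\ref{thm:upper}, this proves the upper bound. For the lower bound, apply Theorem~\ref{thm:lower} to the largest $n'\le n$ with $5^{6n'^2}\le H$, and give the other players zero valuations. (If $n'<2$ the bound is trivial.) For the last statement, take $n=\Theta((m/\log m)^{1/3})$ and add worthless items.\qed
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}
We illustrate Proposition~\ref{prop:equiv}. Let $\A=\{a,b\}$. The player has $B=1$, $v(a)=10$ and $v(b)=1$. A second player values $b$ at $1/2$ and $a$ at $0$, so that $c(a)=1/2$ and $c(b)=0$. VCG on the capped values chooses $b$ and gives the first player utility $1$. By reporting $v(b)=0$ she would obtain $a$ at the price $1/2$.

Now take $w=1$ and ignore the restriction to $I$. Up to endpoints, her demand is $a$ for $s\in(1/18,1/2)$, and is $b$ for the other $s\in(0,1)$. The maximum score is attained by $a$ for $\beta\in(1/18,1/2)$, and by $b$ for the other $\beta\in(0,1)$. For $\beta\in(1/10,1/2)$ the cap binds and she is not served. The remaining multipliers $\beta\in(1/18,1/10)$ correspond to the markups $s\in(1/18,1/2)$ through $10\beta=1/2+s$.
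\end{example}

\begin{example}
The random weights cannot be omitted. Consider one item and $n$ players whose values and budgets all equal $1$. Every player is regular, so only Branch~1 can serve anyone. Suppose that all weights were $1$. With probability $1-(n+1)2^{-n}$, at least two players draw the multiplier $1$. Then $W=W_{-i}$ for every $i$, and nobody is served. The weights separate the winner from her competitors.
\end{example}

\section{Appendix: Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

We first show that regular and exceptional players face the same offers.

\begin{clm}\label{clm:offers}
Fix a player $i$ and reports of the others with $M_i>0$. For every report of $i$, every outcome $a$ and every Borel set $Y$ of prices, the probability that Branches~1--3 serve her with outcome $a$ at a price in $Y$ is
\begin{equation}\label{eq:offers}
\frac1{8L_i}\;\E\int_{I_i}\mathbf{1}\big[d_i(s)=a,\ \pi_{i,s}(a)\in Y\big]\,\frac{\mathrm{d}s}{c_i(a)+s}.
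\end{equation}
The expectation is over $(c_i,w_i)$, whose distribution does not depend on her report.
\end{clm}

\begin{proof}
The distribution of a scaled bid $b_j$ depends only on the report of player $j$. This gives the last assertion. If $i$ is exceptional, then~(\ref{eq:offers}) is obtained by multiplying the probability $1/4$ of her branch, the density of $s$, and the probability of service.

Let $i$ be regular, and condition on $w_i$ and on the other scaled bids. Since
\[
\sum_jb_j(a)=W_{-i}+b_i(a)-c_i(a),
\]
we have $a^*=a^*(\beta_i)$ and $W-W_{-i}=s^*(\beta_i)$ in the notation of Section~\ref{sec:warm}. So she meets the conditions of Branch~1 exactly when $\beta_i<1$ and $\beta_i$ is accepted for $I=I_i$.

If $V_i=0$, then no multiplier is accepted and she never has a demand. Otherwise every accepted $\beta$ satisfies
\[
2\beta V_i\ \ge\ s^*(\beta)\ \ge\ \delta M_i\ \ge\ \delta\mu_i,
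\]
and hence $\beta\ge\delta/(2H_i)=e^{-K_i}$. All accepted multipliers below $1$ thus lie in the range from which $\beta_i$ is drawn. At each of them she is served with probability density
\[
\frac14\cdot\frac{1}{2K_i\beta}\cdot\frac{K_i}{L_i}=\frac1{8L_i\beta}.
\]
Proposition~\ref{prop:equiv} now gives~(\ref{eq:offers}), because its bijection preserves the outcome and the price.\qed
\end{proof}

\begin{clm}\label{clm:ic}
The mechanism is implementable.
\end{clm}

\begin{proof}
In every branch, a served player pays a nonnegative price that is at most her reported value and her reported budget. This gives (IR), (BF) and (NPT).

For (IC), let $(v_i,B_i)$ be the true type of player $i$. If $M_i=0$, then Branches~1--3 give her nothing under any report. Otherwise, by Claim~\ref{clm:offers}, they contribute
\[
\frac1{8L_i}\;\E\int_{I_i}\phi(s)\,\mathrm{d}s
\]
to her expected utility, where $\phi$ is as follows. If the reported type has no demand at $s$, then $\phi(s)=0$. If it demands an outcome whose price exceeds $B_i$, then $\phi(s)=-\infty$. If it demands an outcome $a$ whose price is at most $B_i$, then
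\[
\phi(s)=\frac{v_i(a)-\pi_{i,s}(a)}{c_i(a)+s}=\frac1{w_i}\left(\frac{v_i(a)}{\pi_{i,s}(a)}-1\right).
\]
By the definition of demand, the truthful report maximizes $\phi(s)$ for every $c_i$, $w_i$ and $s$. Her report does not affect $L_i$, $I_i$ or the distribution of $(c_i,w_i)$.

In Branch~4 she can be served only at the price $2M_i$, which she cannot influence. The truthful report yields $\max\{0,V_i-2M_i\}$ if $2M_i\le B_i$, and yields $0$ otherwise. No report yields more.\qed
\end{proof}

\begin{clm}\label{clm:surplus}
$\sum_i\E[W-W_{-i}]\ge\OPT/(8J)$.
\end{clm}

\begin{proof}
Let $g_i=\min\{\beta_iv_i(a^*),B_i\}$, so that $g_i\le\mu_i\le\OPT$. Each weight is at least $1$, and each multiplier equals $1$ with probability $1/2$. Evaluating the scaled bids at an optimal outcome gives $\E[W]\ge\OPT/2$. Since $W\le2\sum_ig_i$, we obtain $\sum_i\E[g_i]\ge\OPT/4$.

Fix $i$, and condition on all draws other than $w_i$. Let $F_k$ and $G_k$ be the values of $W-W_{-i}$ and of $g_i$ when $w_i=1+k/J$. We have $F_0\ge0$. The outcome chosen at one weight remains available at the next, so $F_{k+1}-F_k\ge G_k/J$. For $k<J$,
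\[
\Pr[w_i\ge1+(k+1)/J]=2^{-k-1}=\Pr[w_i=1+k/J].
\]
The conditional expectation of $W-W_{-i}$ is therefore
\[
F_0+\sum_{k<J}2^{-k-1}(F_{k+1}-F_k)\ \ge\ \frac1J\sum_{k<J}\Pr[w_i=1+k/J]\,G_k.
\]
The missing term $k=J$ has probability $2^{-J}\le1/(8n)$. Hence
\[
\E[W-W_{-i}]\ \ge\ \frac1J\left(\E[g_i]-\frac{\OPT}{8n}\right).
\]
Summing over $i$ proves the claim.\qed
\end{proof}

\begin{clm}
The mechanism satisfies the welfare and revenue bounds of Theorem~\ref{thm:upper}.
\end{clm}

\begin{proof}
Put $K=\max_iK_i=\ln(32nJH)$ and
\[
U_i=\max_a\big(w_i\min\{v_i(a),B_i\}-c_i(a)\big).
\]
Then $W-W_{-i}\le U_i\le2\mu_i$. Player $i$ has a demand at the markup $s$ exactly when $s\le U_i$. Moreover, $\pi_{i,s}(a)/(c_i(a)+s)=1/w_i\ge1/2$ for every $a$. By Claim~\ref{clm:offers}, Branches~1--3 collect from her, in expectation, at least
\[
\frac1{16K}\,\E\big[\min\{U_i,4M_i\}-\delta M_i\big].
\]
This also holds when $M_i=0$, since the expression is then zero.

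At most one player has $\mu_i>2M_i$. Let $D=\mu_i$ if there is such a player, and let $D=0$ otherwise. All other players have $U_i\le4M_i$. Also $\sum_i\delta M_i\le\OPT/(16J)$. By Claim~\ref{clm:surplus}, the expected revenue from Branches~1--3 is at least
\[
\frac1{16K}\left(\frac{\OPT}{8J}-2D-\frac{\OPT}{16J}\right)=\frac{\OPT}{256JK}-\frac{D}{8K}.
\]
For $D=0$ this is the revenue bound. By (IR) and (BF), the liquid welfare from these branches is at least their revenue. Branch~4 adds at least $D/4\ge D/(8K)$ to the liquid welfare.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We need many allocations with the property that bundles of different players from different allocations always intersect. Such families are used for communication lower bounds by \cite{Nisan}. \cite{GKV} determined the growth rate of the closely related qualitatively independent partitions when $n$ is fixed. The following explicit construction has the size that we need when $n$ grows.

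\begin{clm}\label{clm:bundles}
For all $n\ge2$ and $b\ge1$ there are a set $\mathcal{L}$ of $2^b$ labels, a set of $O(n(b+n^2))$ items, and nonempty bundles $Q_i(\ell)$ for $1\le i\le n$ and $\ell\in\mathcal{L}$, such that for $i\ne j$,
\[
Q_i(\ell)\cap Q_j(\ell')=\emptyset\quad\mbox{if and only if}\quad\ell=\ell'.
\]
\end{clm}

\begin{proof}
Identify the players with distinct elements of the group $\Gamma=\mathbb{Z}_2^{\lceil\log_2n\rceil}$. Let $t=\lceil\sqrt{|\Gamma|}\,\rceil$ and $h=\lceil b/t^2\rceil$. Assign to the elements $\gamma\in\Gamma$ distinct integer points
\[
p_\gamma=(x_\gamma,\ y_\gamma,\ x_\gamma^2+y_\gamma^2),\qquad 0\le x_\gamma,y_\gamma<t.
\]
As labels take any $2^b$ subsets of the integer box $[0,t)^2\times[0,h)$. Let $Z$ be the integer box $[0,2t)^2\times[0,h+2t^2)$. The set of items is $Z\times\Gamma$, which has size $O(n(b+n^2))$. Define
\[
\sigma_z(\ell)=\sum_{\gamma:\ z-p_\gamma\in\ell}\gamma,
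\qquad
Q_i(\ell)=\{(z,\ i+\sigma_z(\ell)) : z\in Z\}.
\]
Bundles of different players with the same label are clearly disjoint.

Let $i\ne j$ and $\ell\ne\ell'$, and put $\gamma=i+j$. We have $\sigma_z(\ell)+\sigma_z(\ell')=\sigma_z(\ell\triangle\ell')$, so it suffices to find $z\in Z$ with $\sigma_z(\ell\triangle\ell')=\gamma$. Among the points $p_{\gamma'}$, the linear function $f(x,y,u)=2x_\gamma x+2y_\gamma y-u$ is maximized only at $p_\gamma$. Let $e$ maximize $f$ on $\ell\triangle\ell'$, and take $z=e+p_\gamma$. For $\gamma'\ne\gamma$ we have $f(z-p_{\gamma'})>f(e)$, so $z-p_{\gamma'}\notin\ell\triangle\ell'$. The sum $\sigma_z(\ell\triangle\ell')$ thus consists of the single term $\gamma$.\qed
\end{proof}

\paragraph{Valuations.}
Put $T=6n^2$ and $\lambda=2T$. Apply Claim~\ref{clm:bundles} with the least $b$ such that $2^b\ge2\lambda^T(T+1)^n$. Then $b=O(n^2\log n)$, and there are $O(n^3\log n)$ items.

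A \emph{pattern} is a vector $x\in\{0,\ldots,T\}^n$, and its \emph{support} is $\{i:x_i>0\}$. An \emph{instance} $X$ assigns a pattern $X(\ell)$ to each label. It defines the monotone valuations
\[
v_i(Q)=\max\{5^{X_i(\ell)} : X_i(\ell)>0,\ Q_i(\ell)\subseteq Q\},
\]
where the maximum of the empty set is $0$. Notice that $v_i$ depends only on the $i$th coordinates of the patterns.

For a nonempty set $S$ of players, let $P(S,r)$ be the set of patterns with support $S$ in which all entries are at most $r$ and at most one entry equals $r$.

\begin{definition}[The Random Instance]\label{def:instance}
Do the following independently for every nonempty set $S$ of players.
\begin{enumerate}
\item Draw $e_S\in\{0,\ldots,3n-1\}$ with $\Pr[e_S=k]$ proportional to $2^{-k}$. The {\rm ceiling} of $S$ is $r_S=2+6n(n-|S|)+e_S$.
\item For each $x\in P(S,r_S)$, draw a count $N(x)$ independently and uniformly from $\{\lambda^{r_S}+1,\ldots,2\lambda^{r_S}\}$. The other patterns with support $S$ have count $0$.
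\end{enumerate}
Then choose $X$ uniformly among the instances in which each nonzero pattern $x$ is assigned to exactly $N(x)$ labels.
\end{definition}

We have $2\le r_S\le T$, and there are enough labels by the choice of $b$. The instance determines the counts and the ceilings. The family in the theorem consists of the profiles of all instances of positive probability. Property~1 is clear. Property~2 holds because some label has the pattern $(1,\ldots,1)$.

\paragraph{Leaders.}
Fix a weakly monotone rule and an order on the labels. If $v_i(Q)>0$, the \emph{witness} of $Q$ for player $i$ is the first label attaining the maximum in the definition of $v_i(Q)$. For $i\in S$, let $\alpha_{i,S}(X)$ be the probability that player $i$ wins a bundle whose witness $\ell$ has a pattern with support $S$. Let $\tau_{i,S}(X)$ be the probability that, in addition, $X_i(\ell)=r_S$. In this event we call her the \emph{leader}. The expected number of winners is $\sum_S\sum_{i\in S}\alpha_{i,S}(X)$.

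\begin{clm}\label{clm:leaders}
For every instance $X$ of positive probability,
\[
\sum_i\alpha_{i,\{i\}}(X)+\sum_{|S|\ge2}\ \sum_{i\in S}\tau_{i,S}(X)\le1.
\]
\end{clm}

\begin{proof}
We show that the events being counted are disjoint. This is clear for events of the same player. Two different winners hold disjoint bundles, so by Claim~\ref{clm:bundles} they have the same witness. Its support contains both players, and at most one of its entries equals the ceiling.\qed
\end{proof}

The next claim says that one player can raise a ceiling, and become the leader of all the old labels below it, without making the instance much less likely.

\begin{clm}\label{clm:coupling}
Let $|S|\ge2$ and $i\in S$. There is a randomized operation on the random instance $X$ that fails with probability at most $3\cdot8^{-n}$, and otherwise produces an instance $X'$ with the following properties. Here $r$ is the ceiling of $S$ in $X$.
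\begin{enumerate}
\item Only $i$th coordinates change, and they only increase. Every changed label has support $S$ in $X'$, and the ceiling of $S$ in $X'$ is $r+1$.
\item Every label $\ell$ with support $S$ in $X$ has $X_i'(\ell)=r+1$.
\item For every instance $Y$, we have $\Pr[\mbox{success and }X'=Y]\le2\Pr[X=Y]$.
\end{enumerate}
\end{clm}

\begin{proof}
The operation fails if $e_S=3n-1$, which has probability at most $2\cdot8^{-n}$. Otherwise put $R=S\setminus\{i\}$, and note that $r_R\ge r+3n+2$. For a pattern $y$ with support $R$ and for $h\ge1$, let $(h,y)$ denote $y$ with its $i$th entry changed to $h$.

Draw new counts $N'$ for the patterns with support $S$, as in Definition~\ref{def:instance} but with the ceiling $r+1$. If $\sum_hN(h,y)>0$, then all entries of $y$ are at most $r$. In this case $(r+1,y)\in P(S,r+1)$, and
\begin{equation}\label{eq:room}
\sum_{h\ge1}N(h,y)\ \le\ 2T\lambda^r\ =\ \lambda^{r+1}\ <\ N'(r+1,y).
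\end{equation}
Define
\[
\Delta(y)=\sum_{h\ge1}\big(N'(h,y)-N(h,y)\big).
\]
Then $0\le\Delta(y)\le\lambda^{r+2}$. If $\Delta(y)>0$, then all entries of $y$ are at most $r+1<r_R$, so $y\in P(R,r_R)$. Set $N'(y)=N(y)-\Delta(y)$ for $y\in P(R,r_R)$, and keep all remaining counts.

The operation also fails if $N'(y)\le\lambda^{r_R}$ for some $y\in P(R,r_R)$. Given the ceilings, $N(y)$ is uniform and independent of $\Delta(y)$. So this failure has probability at most
\[
T^n\cdot\lambda^{r+2-r_R}\ \le\ T^n\lambda^{-3n}\ \le\ 8^{-n}.
\]

If there is no failure, we construct $X'$ separately for each $y$. First, all labels with a pattern $(h,y)$, $h\ge1$, receive the pattern $(r+1,y)$. By~(\ref{eq:room}), this does not exceed the new count. Next, choose $\Delta(y)$ of the labels with pattern $y$ uniformly at random. Distribute them uniformly at random among the patterns $(h,y)$, subject to reaching the counts $N'(h,y)$. Properties~1 and~2 hold by construction.

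For property~3, fix a target collection of ceilings and counts that the operation can produce. The old ceilings are then determined. They are exactly twice as likely as the target ceilings, since only $e_S$ differs, by one. Now condition also on the old counts with support $S$. The new counts with support $S$ are drawn from the distribution of Definition~\ref{def:instance}. The old counts with support $R$ must equal one specific vector. As their distribution is uniform, this vector is at most as likely as the target vector. All other counts are unchanged. So the target is produced with at most twice its probability under Definition~\ref{def:instance}.

Finally, the operation commutes with permutations of the labels. Given the old and the new counts, $X'$ is therefore uniform among the instances with counts $N'$.\qed
\end{proof}

\begin{clm}\label{clm:step}
Whenever the operation of Claim~\ref{clm:coupling} succeeds,
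\[
\alpha_{i,S}(X)\ \le\ \tau_{i,S}(X')+\tfrac14\,\alpha_{i,S}(X').
\]
\end{clm}

\begin{proof}
Only the valuation of player $i$ changes, from $v_i$ to some $v_i'\ge v_i$. If the witness of a bundle $Q$ in $X$ has support $S$, then $v_i(Q)\le5^r$ and $v_i'(Q)\ge5^{r+1}$. The right-hand side of~(\ref{eq:wmon}) is thus at least $4\cdot5^r\alpha_{i,S}(X)$.

If $v_i'(Q)>v_i(Q)$, then the witness of $Q$ in $X'$ is a changed label, and so has support $S$. The difference $v_i'(Q)-v_i(Q)$ is at most $5^{r+1}$ if the $i$th entry of this witness equals the ceiling $r+1$, and at most $5^r$ otherwise. The left-hand side of~(\ref{eq:wmon}) is thus at most
\[
5^{r+1}\tau_{i,S}(X')+5^r\big(\alpha_{i,S}(X')-\tau_{i,S}(X')\big).
\]
Dividing by $4\cdot5^r$ proves the claim.\qed
\end{proof}

We can now prove property~3 of the theorem. Let $|S|\ge2$ and $i\in S$. Claims~\ref{clm:coupling} and~\ref{clm:step} give
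\[
\E[\alpha_{i,S}(X)]\ \le\ 3\cdot8^{-n}+2\,\E[\tau_{i,S}(X)]+\tfrac12\,\E[\alpha_{i,S}(X)],
\]
and hence $\E[\alpha_{i,S}(X)]\le6\cdot8^{-n}+4\,\E[\tau_{i,S}(X)]$. There are at most $n2^{n-1}$ such pairs $(i,S)$. Sum over them, add the terms with $|S|=1$, and apply Claim~\ref{clm:leaders}. The expected number of winners on the random instance is at most
\[
4+3n\cdot4^{-n}<5.
\]
Some profile of the family therefore has fewer than $5$ winners in expectation. When all budgets equal $1$, the liquid welfare of an allocation is its number of winners, and $\OPT=n$. This proves the last assertion of the theorem.\qed

\end{document}
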